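\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\smax}{\bar{\varsigma}}
\newcommand{\smin}{\underline{\varsigma}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bu}{\mathbf{u}}

\title{Nonlinear MPC design for exponentially incrementally ISS systems\\ with arbitrarily short horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This brief studies Nonlinear Model Predictive Control (NMPC) of input-constrained systems that are exponentially incrementally Input-to-State Stable on an invariant set, with known overshoot $\mu$ and rate $\lambda$. Bonassi, La Bella, Farina and Scattolini proved that a terminal cost obtained by simulating the model is stabilizing if the simulation is long enough. We remove this requirement by adding one term to their cost, which depends on a state and a scalar stored at the previous step. With an explicit weight on this term, and an exponentially convergent observer whose estimates stay in the invariant set, the closed loop is exponentially stable for every prediction horizon $N\ge1$ and every simulation horizon $M\ge0$. Their theorem is recovered with zero weight. Under state feedback and identity state weight, we obtain a closed-loop cost bound whose tail weight no controller can lower over the whole class. Conversely, if $\mu\lambda^{N+M+1}>1$, every monotone memoryless law that looks $N+M$ steps ahead either fails to stabilize some system of the class or, on some system, costs more than $\frac12\mu^2\lambda^{2(N+M+1)}$ times as much as the proposed law.
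\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) is increasingly applied to models learned from data, such as Recurrent Neural Networks (RNNs). Its classical stability theory requires a terminal cost, a terminal set and a local control law~\cite{mayne}, which are hard to construct for such models. On the other hand, many RNNs can be trained to be exponentially incrementally Input-to-State Stable ($\delta$ISS), with computable bounds on the overshoot $\mu$ and the decay rate $\lambda$~\cite{survey}. It is therefore natural to look for Nonlinear MPC (NMPC) designs that are tuned from these two numbers alone.

One such design is due to Bonassi, La Bella, Farina and Scattolini~\cite{bonassi}. As in~\cite{magni}, the terminal cost is accumulated by simulating the model for $M$ steps beyond the prediction horizon $N$. Let $Q$ be the state weight and $S$ the weight of this simulated tail. Then \cite[Theorem~1]{bonassi} establishes stability under output feedback if
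\begin{equation}\label{eq:old}
\smax_Q<\smin_S,\qquad M>\frac12\log_\lambda\Big(\frac{\smin_S-\smax_Q}{\mu^2\smax_S}\Big)-1,
\end{equation}
where $\smax$ and $\smin$ denote extreme eigenvalues. Whatever the weights, \eqref{eq:old} requires $\mu\lambda^{M+1}<1$. For the Gated Recurrent Unit (GRU) model considered in~\cite{bonassi}, the certified constants lead to about $440$ simulated steps, and a numerical estimate of $\lambda$ was used there instead.

The sharpest conditions known to us for this type of cost trade $M$ against $N$. They are developed in~\cite{ka} and in \cite[Theorem~7]{kzg}, which extends the linear programming analysis of~\cite{gpsw}. The closest work is that of K\"ohler~\cite[Section~4]{koehler}, who treats weighted tails for open-loop stable systems and proves robustness to noise and model errors. His guarantee needs either $N$ large or, in the present notation, $\mu\lambda^{M+1}<1$. Optimized tails are studied in~\cite{perez}, again with a lower bound on their length. Any horizon can be made stabilizing by a large enough input weight \cite[Remark~4]{kzg}, but the designer is then no longer free to choose the stage cost.

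Carrying information from one optimization to the next is also an established idea. Examples are the warm start of suboptimal MPC~\cite{smr}, the bound on the terminal steady-state cost in~\cite{ft}, the internal state of the contraction scheme in~\cite{alamir}, and the stored trajectories of learning MPC~\cite{rb}. These schemes rely, respectively, on terminal conditions, on reaching a steady state within the horizon, on achieving a contraction within the horizon, and on previously completed runs.

The present work shows that, for exponentially $\delta$ISS systems with input constraints, a memory of one state and one scalar removes the horizon requirement altogether. The memory holds a bound on the part of the previous prediction that was never simulated, and $\delta$ISS extends this bound to all other predictions. The resulting family of controllers contains that of~\cite{bonassi}. It includes a stabilizing member for all horizons and all positive definite stage weights, and global optimality is not needed for stability. For identity state weight, the cost guarantee is also sharper than the one available under~\eqref{eq:old}. Finally, we prove that the change of controller is necessary. When $\mu\lambda^{N+M+1}>1$, no scalar weights make the law of~\cite{bonassi} stabilize the whole class, and any monotone memoryless law that does so loses a factor of at least $\frac12\mu^2\lambda^{2(N+M+1)}$ in cost on some system.

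Section~\ref{sec:problem} states the control problem, and Section~\ref{sec:mpc} presents the NMPC law with its guarantees. Section~\ref{sec:limits} gives the lower bounds. Section~\ref{sec:gru} evaluates the conditions for a GRU model, and Section~\ref{sec:end} concludes. Proofs are collected in the Appendix.

\subsection*{Notation}
The Euclidean norm of $v$ is $\|v\|$, its $i$-th entry is $[v]_i$, and $\|v\|_A^2=v'Av$. The $i$-th unit vector is $e_i$. The largest and smallest eigenvalues of a symmetric matrix $A\succeq0$ are $\smax_A$ and $\smin_A$. We write $v_{k_1:k_2}$ for $(v_{k_1},\dots,v_{k_2})$. Empty sums are $0$ and empty products are $1$.

\section{Control problem}\label{sec:problem}

The setting is that of~\cite{bonassi}. The plant is
\begin{equation}\label{eq:sys}
x_{k+1}=\varphi(x_k,u_k),\qquad y_k=g(x_k),
\end{equation}
with inputs in a compact set $\U\subset\mathbb R^{n_u}$. The state evolves in a set $\X\subseteq\mathbb R^{n_x}$ such that $\varphi(\X\times\U)\subseteq\X$.

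\begin{definition}[Exponential $\delta$ISS]\label{def:diss}
System \eqref{eq:sys} is exponentially $\delta$ISS with constants $\mu\ge1$, $\lambda\in(0,1)$ and gain $\gamma\in\mathcal K_\infty$ if any two trajectories in $\X$, with inputs in $\U$, satisfy
\begin{equation}\label{eq:diss}
\|x_{a,k}-x_{b,k}\|\le\mu\lambda^k\|x_{a,0}-x_{b,0}\|+\gamma\Big(\max_{0\le i<k}\|u_{a,i}-u_{b,i}\|\Big),\qquad k\ge1 .
\end{equation}
\end{definition}

The design uses $\mu$ and $\lambda$, but not $\gamma$.

\subsection{Problem statement}
Let $\tilde\U\subseteq\U$ be a compact set of admissible inputs, and let $\bar y$ be the setpoint.

\begin{assumption}\label{ass:eq}
A pair $(\bar x,\bar u)\in\X\times\tilde\U$ with $\bar x=\varphi(\bar x,\bar u)$ and $\bar y=g(\bar x)$ is known.
\end{assumption}

\begin{problem}
Given $N\ge1$, $M\ge0$ and the stage cost
\[
\ell(x,u)=\|x-\bar x\|_Q^2+\|u-\bar u\|_R^2,\qquad Q,R\succ0,
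\]
design an NMPC law with $N$ free inputs and $M$ further simulated steps that stabilizes $\bar x$ with $u_k\in\tilde\U$, and bound its closed-loop cost.
\end{problem}

\subsection{Proposed control architecture}
The NMPC law is driven by an observer $\hat x_{k+1}=\varphi_o(\hat x_k,u_k,y_k)$.

\begin{definition}[Weak exponential observer]\label{def:obs}
The observer is a weak exponential observer if there are $\mu_o>0$ and $\lambda_o\in(0,1)$ such that, for all $x_0,\hat x_0\in\X$, all inputs in $\U$ and all $k\ge0$,
\[
\hat x_k\in\X,\qquad\|\hat x_k-x_k\|\le\mu_o\lambda_o^k\|\hat x_0-x_0\| .
\]
\end{definition}

This is the notion used in~\cite{bonassi}. We have made the requirement $\hat x_k\in\X$ explicit, since \eqref{eq:diss} is applied to predictions that start from $\hat x_k$. A copy of the model is always such an observer.

\section{Proposed Nonlinear MPC formulation}\label{sec:mpc}

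Let $\psi(x)=\varphi(x,\bar u)$ and let $\psi^\tau$ be its $\tau$-th iterate. The distance between the tails simulated from $x$ and from $z$ is
\[
d(x,z)=\Big(\sum_{\tau=0}^M\|\psi^\tau(x)-\psi^\tau(z)\|^2\Big)^{1/2}.
\]
The controller stores $z_k\in\X$ and $v_k\ge0$, starting from $(z_0,v_0)=(\bar x,0)$. Given weights $S\succ0$ and $p\ge0$, the terminal cost at time $k$ is
\begin{equation}\label{eq:V}
V_k(x)=\sum_{\tau=0}^M\|\psi^\tau(x)-\bar x\|_S^2+p\,\omega_k(x)^2,\qquad
\omega_k(x)=\min\big\{d(x,\bar x),\ v_k+d(x,z_k)\big\}.
\end{equation}
For a plan $\bu=u_{0:N-1}$, let $x_{0:N}$ be the corresponding trajectory of \eqref{eq:sys} from $x_0=x$. The Finite Horizon Optimal Control Problem (FHOCP) at time $k$ is
\begin{equation}\label{eq:fhocp}
\min_{\bu\in\tilde\U^N}J_k(\hat x_k,\bu),\qquad J_k(x,\bu)=\sum_{\tau=0}^{N-1}\ell(x_\tau,u_\tau)+V_k(x_N).
\end{equation}
A minimizer exists, because \eqref{eq:diss} makes $\varphi$ continuous. We denote the selected plan by $u_{k:k+N-1|k}$, its predicted states by $x_{k:k+N|k}$, and its cost by $J_k^\circ$. The input $u_k=u_{k|k}$ is applied, and the memory is updated by
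\begin{equation}\label{eq:update}
z_{k+1}=\psi(x_{k+N|k}),\qquad v_{k+1}=\lambda\,\omega_k(x_{k+N|k}).
\end{equation}

For $p=0$ the memory plays no role, and \eqref{eq:fhocp} is the FHOCP of~\cite{bonassi}. We write $\bar J(x;S)$ for the optimal value of that memoryless problem with initial state $x$ and tail weight $S$.

Up to a constant factor, both entries of the minimum in \eqref{eq:V} bound the part of the trajectory that is not simulated. The first is computed afresh. Used alone, it allows for a new overshoot at every step, so it need not decrease. The second inherits a bound in which the overshoot has already been counted, and it shrinks by the factor $\lambda$ along the previous prediction.

The stability condition involves the constants
\begin{subequations}\label{eq:const}
\begin{gather}
\Lambda=\sum_{\tau=0}^M\lambda^{2\tau},\qquad
\delta=\max\Big\{0,\ \smax_S\mu^2\lambda^{2(M+1)}-\smin_{S-Q}-p\big(1-\lambda^{2(M+1)}\big)\Big\},\\
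b_j=1+\frac{\mu^2}{\smin_Q}\Big(\smax_Q\sum_{\tau=1}^{j-1}\lambda^{2\tau}+(\smax_S+p)\Lambda\lambda^{2j}\Big),\qquad
\eta=\frac{\delta}{\delta+(\smin_S+p)\Lambda}\prod_{j=2}^N\Big(1-\frac1{b_j}\Big),
\end{gather}
\end{subequations}
defined for $S\succeq Q$ and $j\ge1$. Since \eqref{eq:fhocp} is in general nonconvex, we follow~\cite{smr} and only ask the selected plan to be as good as some explicit candidates.

\begin{definition}[Acceptable plan]\label{def:acc}
For $1\le j\le N$, let $\bu_k^{(j)}$ consist of the $j-1$ inputs $u_{k|k-1},\dots,u_{k+j-2|k-1}$ followed by $N-j+1$ copies of $\bar u$. The selected plan is acceptable if it lies in $\tilde\U^N$ and $J_k^\circ\le J_k(\hat x_k,\bu_k^{(j)})$ for all $j\in\mathcal I$. Here $\mathcal I=\{1,N\}$ if $\delta=0$, and $\mathcal I=\{1,\dots,N\}$ otherwise. At $k=0$ only $j=1$ is tested.
\end{definition}

Every minimizer of \eqref{eq:fhocp} is acceptable.

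\begin{theorem}\label{thm:main}
Let \eqref{eq:sys} be exponentially $\delta$ISS and let Assumption~\ref{ass:eq} hold. Let $N\ge1$, $M\ge0$, $S\succeq Q$ and $p\ge0$, and let all selected plans be acceptable. Suppose that
\begin{equation}\label{eq:cond}
\eta\, b_N<1 .
\end{equation}
This condition holds, whatever $N$ and $M$, as soon as
\begin{equation}\label{eq:p}
p\ \ge\ \frac{\smax_S\,\mu^2\lambda^{2(M+1)}-\smin_{S-Q}}{1-\lambda^{2(M+1)}} .
\end{equation}
Set $\rho=\sqrt{(1-1/b_N)/(1-\eta)}<1$ and $c=\sqrt{b_N\smax_Q/\smin_Q}$. Then the following hold.
\begin{enumerate}
\item[(i)] For any sequence of estimates $\hat x_k\in\X$, with $w_k=\hat x_{k+1}-\varphi(\hat x_k,u_k)$, and all $k\ge t\ge0$,
\[
\|\hat x_k-\bar x\|\le c\rho^{k-t}\|\hat x_t-\bar x\|+c\sum_{i=t}^{k-1}\rho^{k-1-i}\|w_i\| .
\]
\item[(ii)] With a weak exponential observer the closed loop is exponentially stable. Precisely, for each $\tilde\rho\in(\max\{\rho,\lambda_o\},1)$ there is $\tilde c$ such that, for all $x_0,\hat x_0\in\X$ and $k\ge0$,
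\[
\|x_k-\bar x\|+\|\hat x_k-\bar x\|+\|z_k-\bar x\|+v_k\le\tilde c\,\tilde\rho^{\,k}\big(\|x_0-\bar x\|+\|\hat x_0-\bar x\|\big).
\]
\item[(iii)] Under state feedback ($\hat x_k=x_k$), for all $k\ge0$,
\[
\sum_{i=k}^\infty\ell(x_i,u_i)\le\frac{1-\eta}{1-\eta b_N}\,J_k^\circ .
\]
The factor on the right is $1$ under \eqref{eq:p}. If the plan at time $k$ is optimal, then $J_k^\circ\le\bar J(x_k;S+pI)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}[Earlier conditions]
Since $\smin_{S-Q}\ge\smin_S-\smax_Q$, condition \eqref{eq:old} makes the right-hand side of \eqref{eq:p} negative. Thus \cite[Theorem~1]{bonassi} follows by taking $p=0$. For $p=0$ and $Q,S$ multiples of the identity, \eqref{eq:cond} is the condition given by \cite[Theorem~7]{kzg} and \cite[Proposition~3]{koehler} with the cost bounds $b_j$. We claim no novelty for that case, and the product in $\eta$ comes from the argument of~\cite{gpsw,kzg}. What is new is the memory and the resulting term $-p(1-\lambda^{2(M+1)})$ in $\delta$. Increasing $S$ cannot replace it, because for $\mu\lambda^{M+1}\ge1$ and $p=0$ one has $\delta>0$ for every $S\succeq Q$.
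\end{remark}

\begin{remark}[Implementation]\label{rem:impl}
Under \eqref{eq:p}, the nonsmooth function $\omega_k$ need not be passed to a solver. One can solve the memoryless FHOCP with tail weight $S+pI$, and then select whichever of its result, $\bu_k^{(1)}$ and $\bu_k^{(N)}$ has the smallest cost $J_k$. This plan is acceptable. If the solver returned a global minimizer, then also $J_k^\circ\le\bar J(\hat x_k;S+pI)$, because $\omega_k\le d(\cdot,\bar x)$. The overhead is three evaluations of $J_k$. When the setpoint changes, the memory is reinitialized.
\end{remark}

The next result shows that the weight in \eqref{eq:p} leads to the best possible cost bound of this form.

\begin{proposition}[Optimal tail weight]\label{prop:cost}
Let $Q=I$, $N\ge1$, $M\ge0$, and
\begin{equation}\label{eq:Gamma}
\Gamma=1+\frac{\mu^2\lambda^{2(M+1)}}{1-\lambda^{2(M+1)}} .
\end{equation}
For every exponentially $\delta$ISS system satisfying Assumption~\ref{ass:eq}, the state-feedback law with $S=I$, $p=\Gamma-1$ and optimal plans achieves
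\begin{equation}\label{eq:cost}
\sum_{i=k}^\infty\ell(x_i,u_i)\le\bar J(x_k;\Gamma I)\qquad\text{for all }k\ge0 .
\end{equation}
For every $\Gamma'\in(0,\Gamma)$ there are such a system, with the same $\mu$ and $\lambda$, and a state $x_0$ from which no input sequence has total cost at most $\bar J(x_0;\Gamma'I)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:cost}.\end{proof}

For comparison, the conditions of~\cite{bonassi} and \cite[Proposition~3]{koehler} yield a bound of the form \eqref{eq:cost} only if $\mu\lambda^{M+1}<1$, and then with a tail weight of at least
\begin{equation}\label{eq:Gamma0}
\Gamma_0=1+\frac{\mu^2\lambda^{2(M+1)}}{1-\mu^2\lambda^{2(M+1)}} .
\end{equation}
The memory removes $\mu^2$ from the denominator. Hence, for $\mu>1$, the guarantee improves even at the horizons covered by~\eqref{eq:old}.

\section{Limits of memoryless laws}\label{sec:limits}

One may ask whether a finer analysis, or another cost function, would give the same result without memory. The constant input $\bar u$ is already stabilizing, so the question must concern stability and cost together.

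Let $\mathcal C(\mu,\lambda)$ be the class of systems, of any state dimension, that satisfy Definition~\ref{def:diss} with the given $\mu$ and $\lambda$, and have measured state, $\tilde\U=\U=[-1,1]$ and $(\bar x,\bar u)=(0,0)$. Each system comes with its set $\X$ and a gain $\gamma$. Closed-loop costs are measured with $\ell(x,u)=\|x\|^2+ru^2$, for a fixed $r>0$.

\begin{definition}[Monotone memoryless law]\label{def:static}
A rule that assigns a feedback $\kappa:\X\to\U$ to each system of $\mathcal C(\mu,\lambda)$ is a monotone memoryless $L$-step law if it has the following properties.
\begin{enumerate}
\item[(a)] Two systems with the same $\X$ and $\gamma$ receive the same input $\kappa(x)$ whenever their trajectories $x_{0:L}$ from $x$ coincide for every input sequence.
\item[(b)] $\kappa(x)=0$ whenever, for every input sequence, replacing $u_0$ by $0$ does not increase the modulus of any entry of the trajectory $x_{0:L}$ from $x$.
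\end{enumerate}
\end{definition}

These properties hold for the minimization of any cost of $(x_{0:L},u_{0:L-1})$ that is nondecreasing in each $|[x_\tau]_i|$ and strictly increasing in $|u_0|$, provided that the cost and the tie-breaking rule use only the data in (a). This includes finite tails, time-varying diagonal weights, and large input weights tuned from $\mu$, $\lambda$ and $\gamma$. It excludes terminal costs computed offline from the full model.

\begin{theorem}\label{thm:lower}
Let $N\ge1$, $M\ge0$, $L=N+M$, and suppose that $\mu\lambda^{L+1}>1$.
\begin{enumerate}
\item[(i)] For every $s>0$, the law with $p=0$, $Q=I$, $S=sI$, $R=r$ and optimal plans has a trajectory that does not converge to the origin on some system of $\mathcal C(\mu,\lambda)$.
\item[(ii)] Suppose that a monotone memoryless $L$-step law makes all trajectories of all systems of $\mathcal C(\mu,\lambda)$ converge to the origin. Then, for some system of the class and some initial state, its closed-loop cost exceeds $\frac12\mu^2\lambda^{2(L+1)}$ times that of the law of Proposition~\ref{prop:cost} with horizons $N$ and $M$.
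\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

By (i), no analysis based on $\mu$ and $\lambda$ alone can certify the law of~\cite{bonassi}, with scalar weights, when $N+M+1<\ln\mu/\ln(1/\lambda)$. By (ii), for fixed $L$ and $\lambda$, the price of giving up memory grows at least like $\mu^2$. The systems used in the proof have at least $2L+2$ states, and no lower bound is claimed for a prescribed dimension.

\section{Application to GRUs}\label{sec:gru}

For $\delta$ISS GRU networks, \cite[Section~4]{bonassi} provides explicit values of $\mu$ and $\lambda$ and a weak exponential observer, so Theorem~\ref{thm:main} applies directly. For the pH neutralization model identified there, the certified values are $\mu=\sqrt7$ and $\lambda=0.997$. The adopted tuning is $Q=I$, $S=2I$ and $N=M=20$, which violates \eqref{eq:old} for these values. Since $\lambda^{42}\approx0.8814$, the right-hand side of \eqref{eq:p} is about $95.7$. The same tuning with $p=96$ is therefore stabilizing, with no numerical estimate of $\lambda$.

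Table~\ref{tab} compares the tail weights \eqref{eq:Gamma} and \eqref{eq:Gamma0}. For these constants, Theorem~\ref{thm:lower} applies whenever $N+M\le322$. The figures are evaluations of the formulas, not closed-loop simulations, and they use no property of the network other than $\mu$ and $\lambda$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$M$ & $0$ & $20$ & $100$ & $323$ & $440$\\
\midrule
$\Gamma$ (with memory) & $1162$ & $53.0$ & $9.39$ & $2.17$ & $1.53$\\
$\Gamma_0$ (memoryless) & none & none & none & $989$ & $1.98$\\
\bottomrule
\end{tabular}
\caption{Approximate tail weights in the cost bound, for $\mu=\sqrt7$ and $\lambda=0.997$.}
\label{tab}
\end{table}

\section{Conclusions}\label{sec:end}

For exponentially $\delta$ISS systems with input constraints, the minimum simulation horizon of finite-tail NMPC can be replaced by an explicit condition on one weight, if the controller stores one state and one scalar. The resulting law is exponentially stabilizing under output feedback for all horizons. Under state feedback and identity state weight, its cost bound has the smallest possible tail weight. Monotone memoryless laws with short lookahead cannot match it when the overshoot is large. State constraints and offset-free regulation have not been considered, and we do not know whether \eqref{eq:cond} is necessary for stability over the whole class when $p>0$.

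\appendix
\section{Proofs}

After a translation, we take $\bar x=0$ and $\bar u=0$ throughout.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Condition \eqref{eq:p} gives $\delta=0$, hence $\eta=0$ and \eqref{eq:cond}. From now on we assume only \eqref{eq:cond}. All predicted and stored states lie in $\X$ by invariance. We write $\xi_k=x_{k+N|k}$.

\medskip\noindent\emph{Step 1: the memory is a valid bound.}
We use a variant of the classical supremum construction of converse Lyapunov theory,
\[
W(x)=\sup_{j\ge M}\frac{\|\psi^j(x)\|}{\mu\lambda^j}.
\]
The controller never evaluates this function. For $0\le\tau\le M\le j$, inequality \eqref{eq:diss} and $\mu\ge1$ give
\[
\lambda^\tau\,\frac{\|\psi^j(x)-\psi^j(z)\|}{\mu\lambda^j}\le\|\psi^\tau(x)-\psi^\tau(z)\| .
\]
Taking $z=0$ and $\tau=0$ shows that $W(x)\le\|x\|$, so $W$ is finite. For general $z$ and $\tau$ we obtain $\lambda^\tau|W(x)-W(z)|\le\|\psi^\tau(x)-\psi^\tau(z)\|$. Squaring and summing over $\tau$ yields
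\begin{equation}\label{eq:Wlip}
\sqrt\Lambda\,|W(x)-W(z)|\le d(x,z).
\end{equation}
The definition of $W$ also gives
\begin{equation}\label{eq:Wdec}
W(\psi(x))\le\lambda W(x),\qquad\|\psi^{M+1}(x)\|\le\mu\lambda^{M+1}W(x).
\end{equation}
We claim that, for all $k$,
\begin{equation}\label{eq:valid}
\sqrt\Lambda\,W(z_k)\le v_k\qquad\text{and}\qquad\sqrt\Lambda\,W(x)\le\omega_k(x)\quad\text{for all }x\in\X .
\end{equation}
The first inequality implies the second, by \eqref{eq:Wlip} with $z=0$ and with $z=z_k$. The first holds at $k=0$. If both hold at time $k$, then \eqref{eq:update} and \eqref{eq:Wdec} give
\[
\sqrt\Lambda\,W(z_{k+1})\le\lambda\sqrt\Lambda\,W(\xi_k)\le\lambda\,\omega_k(\xi_k)=v_{k+1}.
\]
This proves \eqref{eq:valid}, whatever the estimates and the selected plans.

\medskip\noindent\emph{Step 2: the terminal cost.}
Since $z_{k+1}=\psi(\xi_k)$, we have $\omega_{k+1}(\psi(\xi_k))\le v_{k+1}=\lambda\,\omega_k(\xi_k)$. Therefore
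\begin{align*}
\|\xi_k\|_Q^2+V_{k+1}(\psi(\xi_k))-V_k(\xi_k)
&\le\|\psi^{M+1}(\xi_k)\|_S^2-\|\xi_k\|_{S-Q}^2-p(1-\lambda^2)\,\omega_k(\xi_k)^2\\
&\le\big(\smax_S\mu^2\lambda^{2(M+1)}-\smin_{S-Q}-p(1-\lambda^2)\Lambda\big)W(\xi_k)^2\\
&\le\delta\,W(\xi_k)^2 .
\end{align*}
The second line uses \eqref{eq:Wdec}, $W(\xi_k)\le\|\xi_k\|$, $S\succeq Q$ and \eqref{eq:valid}. The third uses $(1-\lambda^2)\Lambda=1-\lambda^{2(M+1)}$. By \eqref{eq:Wlip} and \eqref{eq:valid},
\[
V_k(x)\ge\smin_S\,d(x,0)^2+p\,\omega_k(x)^2\ge(\smin_S+p)\Lambda\,W(x)^2 .
\]
Setting $\epsilon=\delta/\big((\smin_S+p)\Lambda\big)$, we conclude that
\begin{equation}\label{eq:clf}
\|\xi_k\|_Q^2+V_{k+1}(\psi(\xi_k))\le(1+\epsilon)V_k(\xi_k).
\end{equation}

\medskip\noindent\emph{Step 3: bounds that do not depend on the memory.}
At every time $t$ we have $V_t(x)\le(\smax_S+p)\,d(x,0)^2$. Together with $\|\psi^\tau(x)\|\le\mu\lambda^\tau\|x\|$, this gives
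\begin{equation}\label{eq:b}
\sum_{\tau=0}^{j-1}\|\psi^\tau(x)\|_Q^2+V_t(\psi^j(x))\le b_j\|x\|_Q^2,\qquad j\ge1 .
\end{equation}
The selected plan is no worse than $\bu_k^{(1)}=0$, so
\begin{equation}\label{eq:sandwich}
\|\hat x_k\|_Q^2\le J_k^\circ\le b_N\|\hat x_k\|_Q^2 .
\end{equation}

\medskip\noindent\emph{Step 4: decrease along the prediction.}
This step adapts the argument of~\cite{gpsw,kzg}. Fix $k$ and set
\[
\ell_j=\ell(x_{k+j|k},u_{k+j|k}),\qquad T_j=\sum_{i=j}^{N-1}\ell_i+V_k(\xi_k),\qquad
J^+=\min_{j\in\mathcal I}J_{k+1}\big(x_{k+1|k},\bu_{k+1}^{(j)}\big).
\]
Thus $T_1=J_k^\circ-\ell_0$. Let $\Delta=J^+-T_1$. We show that $\Delta\le\eta J^+$.

Starting from $x_{k+1|k}$, the plan $\bu_{k+1}^{(j)}$ follows the old prediction up to $x_{k+j|k}$, at cost $T_1-T_j$. It then applies the zero input for $N-j+1$ steps. For $j=N$, inequality \eqref{eq:clf} gives $\Delta\le\epsilon T_N$, which is equivalent to
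\begin{equation}\label{eq:last}
\Delta\le\frac{\epsilon}{1+\epsilon}(T_N+\Delta).
\end{equation}
If $\delta=0$, this is already the claim. Otherwise all indices $1\le j\le N-1$ belong to $\mathcal I$, and \eqref{eq:b} gives $T_j+\Delta\le b_{N-j+1}\ell_j$. Hence
\[
T_{j+1}+\Delta=T_j+\Delta-\ell_j\le\Big(1-\frac1{b_{N-j+1}}\Big)(T_j+\Delta).
\]
The multipliers are nonnegative, so these inequalities and \eqref{eq:last} combine to give $\Delta\le\eta(T_1+\Delta)=\eta J^+$.

It follows that $(1-\eta)J^+\le J_k^\circ-\ell_0$. Since $J_k^\circ\le b_N\ell_0$ by \eqref{eq:sandwich}, we obtain
\begin{equation}\label{eq:dec}
J^+\le\rho^2J_k^\circ\qquad\text{and}\qquad J^+\le J_k^\circ-\frac{1-\eta b_N}{1-\eta}\,\ell_0 .
\end{equation}

\medskip\noindent\emph{Step 5: effect of the estimate.}
For fixed $t$ and $\bu$, the number $\sqrt{J_t(x,\bu)}$ is the Euclidean norm of the vector formed by $Q^{1/2}x_\tau$ and $R^{1/2}u_\tau$ for $\tau<N$, by $S^{1/2}\psi^\tau(x_N)$ for $\tau\le M$, and by $\sqrt p\,\omega_t(x_N)$. The function $\omega_t$ is $1$-Lipschitz with respect to the metric $d$. When $x$ is replaced by $\tilde x\in\X$, inequality \eqref{eq:diss} therefore bounds the squared norm of the change of this vector by
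\[
\Big(\smax_Q+\mu^2\smax_Q\sum_{\tau=1}^{N-1}\lambda^{2\tau}+\mu^2(\smax_S+p)\Lambda\lambda^{2N}\Big)\|x-\tilde x\|^2\le\smax_Q\,b_N\|x-\tilde x\|^2 .
\]
Apply this with $t=k+1$, $x=x_{k+1|k}$, $\tilde x=\hat x_{k+1}=x+w_k$, and the candidate that attains $J^+$. Acceptability at time $k+1$ gives
\begin{equation}\label{eq:rec}
\sqrt{J_{k+1}^\circ}\le\sqrt{J^+}+\sqrt{\smax_Qb_N}\,\|w_k\|\le\rho\sqrt{J_k^\circ}+\sqrt{\smax_Qb_N}\,\|w_k\| .
\end{equation}
Iterating \eqref{eq:rec} and using \eqref{eq:sandwich} proves (i).

For (ii), write $w_k=(\hat x_{k+1}-x_{k+1})+\big(\varphi(x_k,u_k)-\varphi(\hat x_k,u_k)\big)$. Definitions~\ref{def:diss} and~\ref{def:obs} give
\[
\|w_k\|\le\mu_o(\lambda_o+\mu\lambda)\lambda_o^k\|\hat x_0-x_0\| .
\]
The sum $\sum_{i<k}\rho^{k-1-i}\lambda_o^i$ is at most a constant times $\tilde\rho^{\,k}$. Hence (i) gives the required bound on $\|\hat x_k\|$, and Definition~\ref{def:obs} then gives the one on $\|x_k\|$. For the memory, \eqref{eq:update} yields
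\[
\|z_{k+1}\|+v_{k+1}\le(\mu+1)\,d(\xi_k,0)\le(\mu+1)\sqrt{J_k^\circ/\smin_S},
\]
and \eqref{eq:sandwich} completes the proof of (ii).

For (iii), we have $w_k=0$, so $J_{k+1}^\circ\le J^+$. Summing the second inequality of \eqref{eq:dec} over time gives the cost bound. Finally, $\omega_k\le d(\cdot,0)$ shows that $J_k$ never exceeds the memoryless cost with tail weight $S+pI$. The same is then true of their minima. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:cost}}\label{app:cost}

For $S=Q=I$, the weight $p=\Gamma-1$ satisfies \eqref{eq:p} with equality. Thus \eqref{eq:cost} follows from Theorem~\ref{thm:main}(iii).

For the converse, note that \eqref{eq:Gamma} implies, for every $j\ge0$,
\begin{equation}\label{eq:id}
\sum_{\tau=0}^{j-1}\lambda^{2\tau}+\Gamma\Lambda\lambda^{2j}=\sum_{\tau=0}^{j+M}\lambda^{2\tau}+\mu^2\sum_{\tau=j+M+1}^{\infty}\lambda^{2\tau}.
\end{equation}
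Let $L=N+M$, $n\ge L+2$, $\X=\mathbb R^n$ and $\varphi(x,u)=Ax$. Here $Ae_{L+1}=\mu\lambda e_{L+2}$, $Ae_n=0$, and $Ae_i=\lambda e_{i+1}$ for all other $i$. Then $\|A^k\|\le\mu\lambda^k$, so \eqref{eq:diss} holds.

From $x_0=e_1$, whatever the inputs, $\|x_\tau\|=\lambda^\tau$ for $\tau\le L$ and $\|x_\tau\|=\mu\lambda^\tau$ for $L<\tau<n$. As $n\to\infty$, the least total cost therefore tends to the quantity \eqref{eq:id} with $j=N$. On the other hand,
\[
\bar J(e_1;\Gamma'I)=\sum_{\tau=0}^{N-1}\lambda^{2\tau}+\Gamma'\Lambda\lambda^{2N}
\]
is strictly smaller than this limit and does not depend on $n$. A large $n$ proves the claim. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct two systems that look identical for $L$ steps from one particular state. On the first, acting at that state leads to a cycle. On the second, not acting is expensive.

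\medskip\noindent\emph{Construction.}
Let $\beta=1/(\mu\lambda^L)$, so that $\beta<\lambda$. Choose $n\ge2L+2$ with $\mu^2\lambda^{2(n-L)}\le1-\lambda^2$. For a parameter $\nu\in(0,\frac12]$, set
\[
h_1(u)=\min\{1,|u|/\nu\},\qquad h_2(u)=\min\big\{1,\max\{0,2-|u|/\nu\}\big\}.
\]
Thus $h_1=1$ for $|u|\ge\nu$, $h_2=1$ for $|u|\le\nu$, and $h_2(2\nu)=0$. Both systems have the form
\[
[\varphi(x,u)]_1=\beta h_1(u),\qquad[\varphi(x,u)]_{i+1}=\lambda a_i[x]_i\quad(1\le i<n),
\]
where $a_{L+1}=h_2(u)$,
\[
(a_L,a_{2L+1})=(\mu,0)\ \text{ for }\Sigma_A,\qquad(a_L,a_{2L+1})=(1,\mu)\ \text{ for }\Sigma_B,
\]
and all other $a_i$ equal $1$.

The origin is an equilibrium, and the box $\X=\{x:|[x]_i|\le\mu^i\text{ for all }i\}$ is invariant for both systems. Under a common input sequence, each entry of the difference of two states moves along the chain. It meets the factor $\mu$ at most once, and all other factors $a_i$ lie in $[0,1]$. This gives the first term of \eqref{eq:diss}. On $\X$, both maps $\varphi$ are Lipschitz in $u$ with a common constant $K$. Changing the inputs one at a time then gives \eqref{eq:diss} with $\gamma(t)=\mu Kt/(1-\lambda)$. Hence both systems belong to $\mathcal C(\mu,\lambda)$, with the same $\X$ and $\gamma$.

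Let $x_0=e_{L+1}$. For $\tau<L$ and any inputs, the nonzero entries of $x_\tau$ have indices in $\{1,\dots,\tau\}\cup\{L+1+\tau\}$. This set contains neither $L$ nor $2L+1$, so the two systems have the same trajectories $x_{0:L}$. If $u_1=\dots=u_{\tau-1}=0$, then
\begin{equation}\label{eq:traj}
x_\tau=\beta h_1(u_0)\lambda^{\tau-1}e_\tau+h_2(u_0)\lambda^\tau e_{L+1+\tau},\qquad1\le\tau\le L .
\end{equation}
Moreover, the entry $[x_\tau]_{L+1+\tau}$ never depends on the inputs that follow $u_0$.

\medskip\noindent\emph{Acting leads to a cycle on $\Sigma_A$.}
Consider any state $x$ with $[x]_{L+1}=0$. After $\tau\ge1$ steps from $x$, the first input affects only the entry of index $\tau$, and this entry vanishes if that input is zero. The premise of property (b) therefore holds at $x$.

Suppose now that a law with property (b) applies $|u_0|\ge\nu$ at $e_{L+1}$. By \eqref{eq:traj} and induction, $[x_\tau]_{L+1}=0$ and $u_\tau=0$ for $1\le\tau\le L$. On $\Sigma_A$ we then have
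\[
x_{L+1}=\beta\mu\lambda^Le_{L+1}=e_{L+1}.
\]
The state returns to $e_{L+1}$ every $L+1$ steps and does not converge to the origin.

\medskip\noindent\emph{Proof of (i).}
The law has property (b) for any choice among the optimal plans. Indeed, under the premise of (b), replacing $u_0\ne0$ by $0$ strictly lowers the cost. Let
\[
H=\sum_{\tau=1}^{N-1}\lambda^{2\tau}+s\sum_{\tau=N}^L\lambda^{2\tau}>0 .
\]
At $e_{L+1}$, every plan with $|u_0|<\nu$ costs at least $1+H$. By \eqref{eq:traj}, the plan $(2\nu,0,\dots,0)$ costs $1+4r\nu^2+(\beta/\lambda)^2H$. This is smaller than $1+H$ for small $\nu$, because $\beta<\lambda$. Every optimal plan then has $|u_0|\ge\nu$, and the cycle occurs on $\Sigma_A$.

\medskip\noindent\emph{Proof of (ii).}
Choose $\nu$ with $4r\nu^2<\lambda^{2(L+1)}/(1-\lambda^2)$. The law makes the trajectories of $\Sigma_A$ converge, so it applies $|u_0|<\nu$ at $e_{L+1}$. By property (a), it does the same on $\Sigma_B$. There, whatever the later inputs, $\|x_\tau\|\ge\mu\lambda^\tau$ for $L+1\le\tau\le n-L-1$. By the choice of $n$, its closed-loop cost is at least
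\begin{equation}\label{eq:bad}
1+\mu^2\sum_{\tau=L+1}^{n-L-1}\lambda^{2\tau}\ \ge\ \frac{\mu^2\lambda^{2(L+1)}}{1-\lambda^2}.
\end{equation}
On $\Sigma_B$, the law of Proposition~\ref{prop:cost} costs at most $\bar J(e_{L+1};\Gamma I)$. We bound this value with the plan $(2\nu,0,\dots,0)$, using \eqref{eq:traj} and \eqref{eq:id} with $j=N-1$. Since $\beta<\lambda$ and $\beta\mu\lambda^L=1$,
\[
\bar J(e_{L+1};\Gamma I)\le1+4r\nu^2+\beta^2\,\frac{1-\lambda^{2L}+\mu^2\lambda^{2L}}{1-\lambda^2}
\le4r\nu^2+\frac{2-\lambda^{2(L+1)}}{1-\lambda^2}<\frac2{1-\lambda^2}.
\]
Comparing this with \eqref{eq:bad} proves (ii). \hfill$\square$

\end{document}
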